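# A Short Proof of Chen's Completion Theorem for Zero-One Tables With Structural Zeros

Claude

*Autonomous unpublished manuscript*

Chen (2007) determined which first columns can be completed to a zero-one table with fixed marginal sums, when each row and each column has at most one structural zero. The margins are taken in nonincreasing order, tied rows are ordered by the positions of their structural zeros, and the proposed column must not exceed any row sum. The resulting test needs no sorting of the updated row sums. We give a short constructive proof that quotes no existence theorem and never reorders the rows. One comparison of signs shows that the remaining ones can be packed to the left, and a classical shifting argument then corrects the column sums.

**Key Words:** Gale–Ryser theorem; Marginal sums; Sequential importance sampling; Structural zero; Zero-one table.

## 1. INTRODUCTION

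By a zero-one table we mean a matrix with entries in $\{0,1\}$. A cell that is required to hold 0 is a *structural zero*, and every other cell is *free*. Conditional tests in ecology and social network analysis call for random tables with prescribed margins and structural zeros. Sequential importance sampling builds such a table one column at a time, so it helps to know which choices of a column leave a solvable problem.

Without structural zeros, Chen, Diaconis, Holmes, and Liu (2005) answered this question using the theorem of Gale (1957) and Ryser (1957). Chen (2007, Theorem 3) answered it when each row and column has at most one structural zero, which includes square tables with a zero diagonal. This is the main theorem of that article and the basis of its sampler SIS-CP2. Harrison (2009) and Harrison and Miller (2013) later developed samplers for the same setting.

Chen's proof has three layers. The first is the criterion of Mirsky (1971, p. 205), which has an inequality for every pair of row and column subsets. The second is its reduction by Chen (2006) to a short list of inequalities for sorted margins. The third sorts the updated row sums by adjacent exchanges, and shows by contradiction that each exchange preserves the inequalities.

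In this article we prove the theorem without any of these layers. Our contribution is the observation that the terms summed in Chen's inequalities never show a negative value before a positive one. The construction that follows this observation is known, and we include it in full. It is the shifting argument of Krause (1996), which here proves a criterion of Anstee (1982). Miller (2012) remarked that Krause's argument adapts to that criterion, and Cloteaux, LaMar, Moseman, and Shook (2012) gave such an argument for a zero diagonal. The sign observation is close in spirit to Miller's "almost nonincreasing" sequences, which he applied to column sums in order to discard redundant inequalities.

Section 2 gives an example that suggests the proof. Section 3 states the theorem, Section 4 applies it, and Section 5 discusses the role of the assumptions. The proofs are in Appendixes A and B.

## 2. A MOTIVATING EXAMPLE

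Consider $3\times3$ tables with row sums $2,2,1$, column sums $2,2,1$, and one structural zero at $(2,3)$. The first column $(1,0,1)'$ cannot be completed, because row 2 still needs two ones and has only one free cell left.

In each row, subtract the number of remaining free cells from the number of ones still needed. The differences are $-1,1,-2$, with partial sums $-1,0,-2$. No partial sum is positive, so the spare cell in row 1 conceals the shortage in row 2. Had the two tied rows been listed in the other order, the first partial sum would have revealed the shortage. We will see that Chen's ordering rule always prevents this kind of concealment.

## 3. COMPLETING ZERO-ONE TABLES WITH STRUCTURAL ZEROS

Let $r_1,\dots,r_m$ and $c_1,\dots,c_n$, with $n\ge2$, be nonnegative integers with equal totals. Let $\Omega$ be a set of structural zeros with at most one in each row and each column. Write $y(i)$ for the column of the structural zero in row $i$, with $y(i)=n+1$ if there is none. Chen's ordering rule is

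$$
r_1\ge\cdots\ge r_m,\qquad\text{and}\qquad y(i)\le y(k)\ \text{ whenever } i<k \text{ and } r_i=r_k. \tag{3.1}
$$

A *candidate* first column is a zero-one vector $(b_1,\dots,b_m)$ with sum $c_1$, such that $b_i\le r_i$ for all $i$ and $b_i=0$ when $(i,1)\in\Omega$. For $1\le i\le m$ and $1\le j\le n-1$, put

$$
s_i=r_i-b_i,\qquad d_j=c_{j+1},\qquad
a_{ij}=\begin{cases}0,&\text{if }(i,j+1)\in\Omega,\\ 1,&\text{otherwise.}\end{cases}
$$

A *completion* of the candidate is an $m\times(n-1)$ zero-one table with row sums $s_i$ and column sums $d_j$ that vanishes wherever $a_{ij}=0$.

**Theorem 1.** (Chen 2007, Theorem 3) *Let $\Omega$ have at most one cell in each row and column, let the rows satisfy (3.1), and let $c_2\ge\cdots\ge c_n$. A candidate has a completion if and only if*

$$
\sum_{i=1}^k\sum_{j=1}^l a_{ij}\ \ge\ \sum_{i=1}^k s_i-\sum_{j=l+1}^{n-1}d_j,
\qquad k=1,\dots,m;\ \ l=1,\dots,n-1. \tag{3.2}
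$$

Appendix A contains the proof. Chen also assumes that $c_1\ge c_2$ and that some table has the original margins. Neither assumption is needed.

The requirement $b_i\le r_i$ is automatic under Chen's convention that no row sum is zero (Chen 2007, sec. 5). It cannot simply be omitted when zero row sums are allowed. For example, $r=c=(1,0)$, $\Omega=\emptyset$, and $b=(0,1)$ satisfy (3.2), although $s_2=-1$. It can, however, be replaced by the inequalities (3.2) with $l=0$, which every completion satisfies. Indeed, if $b_i>r_i$, then $r_i=\cdots=r_m=0$, and $i>1$ because $c_1>0$. Hence $s_i+\cdots+s_m<0$, and the inequality with $k=i-1$ and $l=0$ fails.

The criterion for sorted margins, on which the earlier proof relies, comes out of the same argument; see Appendix B.

**Corollary 1.** (Chen 2006; Chen 2007, Theorem 2) *Let $r_1\ge\cdots\ge r_m$ and $c_1\ge\cdots\ge c_n$ be nonnegative integers with equal totals, with ties in any order. Let $\Omega$ have at most one cell in each row and column. A zero-one table with these margins and structural zeros exists if and only if*

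$$
\#\{(i,j)\notin\Omega:\ i\le k,\ j\le l\}\ \ge\ \sum_{i=1}^k r_i-\sum_{j=l+1}^n c_j,
\qquad k=1,\dots,m;\ \ l=1,\dots,n.
$$

## 4. AN APPLICATION

Take a network of four people in which everyone names two friends and is named twice. All margins equal 2 and $\Omega$ is the diagonal, so (3.1) holds. The candidate $(0,1,1,0)'$ leaves the unsorted row sums $2,1,1,2$, and it satisfies (3.2).

The proof packs the remaining ones to the left and then moves them to the right one at a time. With $[0]$ marking a structural zero, it produces

$$
\begin{pmatrix}1&1&0\\ [0]&1&0\\ 1&[0]&0\\ 1&1&[0]\end{pmatrix}
\longrightarrow
\begin{pmatrix}1&0&1\\ [0]&1&0\\ 1&[0]&0\\ 1&1&[0]\end{pmatrix}
\longrightarrow
\begin{pmatrix}1&0&1\\ [0]&1&0\\ 0&[0]&1\\ 1&1&[0]\end{pmatrix}.
$$

The column sums pass from $(3,3,0)$ through $(3,2,1)$ to $(2,2,2)$. Before the second move, rows 3 and 4 each have a one in the first column and a zero in the last. The structural zero blocks row 4, so row 3 is used.

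## 5. DISCUSSION

The proof separates the roles of the assumptions. The ordering of the rows and the limit of one structural zero per row are used only to compare signs, in Step 1 below. The ordering of the columns and the limit of one structural zero per column are used only to find a movable one, in Step 3.

The tie-breaking part of (3.1) cannot be dropped: the example in Section 2 satisfies (3.2) and all the other assumptions, yet has no completion. When the assumptions and (3.2) hold, the proof constructs a completion in at most $c_2+\cdots+c_n$ moves.

## A. PROOF OF THEOREM 1

Columns are numbered as in the $m\times(n-1)$ subtable, except in $y(i)$. Put

$$
w_i(l)=s_i-\sum_{j=1}^l a_{ij}.
$$

Then (3.2) reads

$$
w_1(l)+\cdots+w_k(l)\ \le\ \sum_{j>l}d_j. \tag{A.1}
$$

In a completion, row $i$ has at least $w_i(l)$ ones to the right of column $l$, and the whole table has $\sum_{j>l}d_j$ ones there. So (A.1) is necessary. We now assume (A.1) and construct a completion.

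*Step 1: No negative term precedes a positive one.* Fix $l$ with $1\le l\le n-1$. Let $z_i\in\{0,1\}$ be the number of zeros among $a_{i1},\dots,a_{il}$, so that $w_i(l)=r_i-b_i-l+z_i$. If $w_i(l)<0<w_k(l)$ for some $i<k$, then

$$
2\ \le\ w_k(l)-w_i(l)=(r_k-r_i)+(b_i-b_k)+(z_k-z_i).
$$

The three terms on the right are at most $0$, $1$, and $1$. Hence $r_i=r_k$, $b_i=1$, $z_i=0$, and $z_k=1$. Now $b_i=1$ and $z_i=0$ give $y(i)>l+1$, while $z_k=1$ gives $y(k)\le l+1$. This contradicts (3.1).

Taking $k$ in (A.1) to be the last index with $w_k(l)>0$, we therefore obtain

$$
\sum_{i=1}^m\max\{w_i(l),0\}\ \le\ \sum_{j>l}d_j. \tag{A.2}
$$

If there is no such index, (A.2) is trivial.

*Step 2: Pack the ones to the left.* For $l=n-1$ the right side of (A.2) is zero, so each row $i$ has at least $s_i$ free cells. Put ones in its leftmost $s_i$ free cells and zeros elsewhere. Row $i$ then has exactly $\max\{w_i(l),0\}$ ones to the right of column $l$. The column sums $e_j$ of this table thus satisfy

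$$
\sum_{j>l}e_j\ \le\ \sum_{j>l}d_j,\qquad l=0,\dots,n-1. \tag{A.3}
$$

For $l\ge1$ this is (A.2), and for $l=0$ both sides equal $\sum_i s_i$.

*Step 3: Move ones to the right.* Suppose $e\ne d$. Since the totals agree, there is a last column $p$ with $e_p>d_p$. By (A.3) with $l=p-1$, some $q>p$ has $e_q<d_q$. Then

$$
e_p>d_p\ge d_q>e_q,
$$

so at least two rows have a one in column $p$ and a zero in column $q$. At most one of these zeros is structural. In a row where it is not, move the one from column $p$ to column $q$.

The move preserves the row sums and the structural zeros. It changes the left side of (A.3) only for $p\le l<q$. Those inequalities remain true, because after the move we still have $e_j\le d_j$ for every $j>p$. Each move lowers $\sum_j|e_j-d_j|$ by 2, so repeating the step leads to $e=d$. The resulting table is a completion. ∎

## B. PROOF OF COROLLARY 1

Attach on the left a column with sum zero and no structural zero, and take $b=0$. The completions are exactly the tables in the corollary, and (3.2) is the stated system of inequalities. Appendix A uses the tie-breaking part of (3.1) only in Step 1, after deducing $b_i=1$. Here that deduction is already a contradiction, so the proof applies with ties in any order. ∎
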